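# Sharp Asymptotic Minimaxity of One-Group Testing Rules When the Null Means Are Not Exactly Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-group shrinkage priors are often recommended for problems in which most effects are small but nonzero, yet their minimax testing theory assumes exact zeros. We study the Gaussian sequence model with $q$ signals and $n-q$ unknown null means in $[-\delta,\delta]$, under the misclassification loss and the loss FDP+FNP. We first find the sharp testing boundary for every such background. We then show that global–local rules with a learned global parameter break down at an exact radius. For horseshoe-type priors they are sharply minimax below $\delta=1.377\ldots/\sqrt{2\log(n/q)}$, and above this radius their worst-case false discovery rate tends to one. A spike-and-slab prior with the same tails has exactly the same radius. Finally, we apply the same half-thresholding rule to the nonparametric maximum likelihood estimate of the prior. This rule has no tuning parameter and is sharply minimax for every fixed $\delta<1/\sqrt2$, throughout the range $q\to\infty$, $q/n\to0$. The constant $1/\sqrt2$ is exact. If small observations are never rejected, the result extends to $\delta=o(\sqrt{\log(n/q)})$.

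## 1 Introduction

Large-scale testing seeks a few substantial effects among many unimportant ones. The unimportant effects are seldom exactly zero. In a gene expression study, for example, weak indirect effects may move most of the means slightly.

There are two common Bayesian descriptions of such data. A two-group prior mixes an atom at zero with a heavy-tailed slab. A one-group prior, such as the horseshoe of Carvalho, Polson and Scott (2010), does not divide the coordinates into nulls and signals. It is used for testing through the *half-thresholding rule*, which rejects when the posterior mean retains more than half of the observation. Datta and Ghosh (2013) and Ghosh et al. (2016) studied the Bayes risk of this rule. Paul, Ghosh and Chakrabarti (2025) showed that it can attain the sharp minimax risk found by Abraham, Castillo and Roquain (2024).

One motivation offered by Paul et al. is that two-group priors may be less appropriate when most parameters are only near zero. Their theorems, however, concern exact zeros. This suggests a question. *How far from zero may the null means be before a one-group rule loses its sharp minimaxity, and does it tolerate more than a two-group rule?*

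We consider the model
$$X_i=\theta_i+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,1),\qquad i=1,\dots,n.$$
There is an unknown set $S$ of $q$ signals, and the other means satisfy $|\theta_i|\le\delta$. Throughout, $q=q_n$ and $\delta=\delta_n$ satisfy
$$q\to\infty,\qquad \zeta:=\sqrt{2\log(n/q)}\to\infty,\qquad \delta=o(\zeta).$$

Our answer has three parts. Theorem 1 gives the testing boundary for each background of null means. Theorem 2 finds the exact radius, of order $1/\zeta$, at which empirical and full Bayes global–local rules fail. This radius depends only on the tail index of the prior, and it is the same with or without an atom at zero. Theorem 3, the main result, shows that half-thresholding tolerates much larger backgrounds when the whole prior is learned. It then attains the minimax risk of a statistician who knows the background.

Section 2 reviews earlier results, Section 3 states ours, and Section 4 contains concluding remarks. The proofs are in Section 5.

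### 1.1 Notations

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, $Z$ for a standard normal variable, and $Y_i=|X_i|$. Positive constants $c,C$ may change from line to line. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants. We write $A\preceq B$ if $A\le Be^{o(\zeta^2)}$. Bounds are for sufficiently large $n$ and are uniform over the configurations under discussion.

## 2 Existing Results on Minimax Risk and Inexact Nulls

For a rule $\psi\in\{0,1\}^n$, let $V=\sum_{i\notin S}\psi_i$ and $T=\sum_{i\in S}(1-\psi_i)$. The normalized misclassification risk and the risk FDR+FNR are
$$\mathcal R_1(\theta,\psi)=\frac{E(V+T)}q,\qquad 
\mathcal R_2(\theta,\psi)=E\frac{V}{\max(1,\sum_i\psi_i)}+\frac{ET}q .$$

Suppose that the nulls are zero and the signals have magnitude at least $\zeta+b$. Abraham et al. (2024) proved that both minimax risks are then $1-\Phi(b)+o(1)$. They also showed that an empirical Bayes spike-and-slab rule attains this value without knowledge of $q$. See Butucea et al. (2018) for earlier work on the misclassification loss.

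Paul et al. (2025) considered the priors
$$\theta_i\mid\lambda_i,\tau\sim N(0,\lambda_i^2\tau^2),\qquad \lambda_i^2\text{ having density }Kx^{-a-1}L(x). \tag{1}$$
Here $L$ is slowly varying, bounded above, and bounded away from zero near infinity. For $a=1/2$, the horseshoe-type case, they proved sharp minimaxity of half-thresholding when $n\tau/q$ has a positive finite limit. Their adaptive versions require $q$ to be of the order of a power of $\log n$. Banerjee, Castillo and Villers (2026) obtained adaptive sharp minimaxity for a different horseshoe rule, based on posterior sign probabilities and marginal maximum likelihood. All these results assume exact zeros.

Inexact nulls have been studied from other directions. Efron (2004) and Roquain and Verzelen (2022) fit a null distribution with unknown location and scale. Sun and McLain (2012) test a specified interval null in a random effects model, and Kania et al. (2025) study tolerant tests of a single global hypothesis. McCullagh and Polson (2018) show that sparse priors with the same limiting tail measure give equivalent first-order inferences. Xiang, Ignatiadis and McCullagh (2024) use that framework to interpret local false discovery rates without an atom at zero.

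The nonparametric maximum likelihood estimator (NPMLE) of a prior goes back to Kiefer and Wolfowitz (1956). Its guarantees for density estimation (Zhang, 2009) and squared error (Jiang and Zhang, 2009) are global and carry powers of $\log n$. Sharp testing requires $o(q)$ false rejections even when $q$ grows arbitrarily slowly. We know of no earlier sharp minimax testing result for the NPMLE, even with exact zeros.

## 3 Theoretical Results

For a *background* $\beta\in[-\delta,\delta]^n$, define $t_\beta$ by
$$\sum_{i=1}^nP(|\beta_i+Z|>t_\beta)=q .$$
Gaussian tail bounds give $\zeta-o(1)\le t_\beta\le\zeta+\delta$. The constant backgrounds $0$ and $\delta$ attain the two ends up to $o(1)$.

Let $\Theta_b(\beta)$ consist of the vectors that agree with $\beta$ outside some set $S$ of size $q$ and satisfy $|\theta_i|\ge t_\beta+b$ on $S$. Put
$$\Theta_{b,\delta}=\bigcup_{\beta\in[-\delta,\delta]^n}\Theta_b(\beta).$$
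On this class $S=\{i:|\theta_i|>\delta\}$ for large $n$. For $\delta=0$ it is the usual beta-min class, up to an $o(1)$ change in $b$.

**Theorem 1.** *For fixed $b\in\mathbb R$ and $j=1,2$, uniformly in $\beta\in[-\delta,\delta]^n$,*
$$\inf_\psi\sup_{\theta\in\Theta_b(\beta)}\mathcal R_j(\theta,\psi)=1-\Phi(b)+o(1).$$
*The infimum includes rules that know $\beta$, $q$ and $b$.*

We call a rule **sharply minimax at radius $\delta$** if, for every fixed $b$ and $j=1,2$,
$$\sup_{\theta\in\Theta_{b,\delta}}\mathcal R_j(\theta,\psi)=1-\Phi(b)+o(1).$$
Such a rule is asymptotically minimax for all backgrounds simultaneously. Since the classes are nested, the display then also holds for $b=b_n\to\infty$.

### 3.1 Results Based on a Learned Global Parameter

Fix $a\in(0,1)$ and a local prior as in (1). We compare two models of the form $\theta_i\mid v_i\sim N(0,v_i)$. Each has a parameter $w\in(0,1]$ and a test statistic $\omega_w$.

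* **One-group model.** Here $v_i=\tau^2\lambda_i^2$ and $w=\tau^{2a}$. The statistic is the shrinkage weight $\omega_w(y)=E_w\{v_i/(1+v_i)\mid Y_i=y\}$.
* **Two-group model.** Here $v_i=\lambda_i^2$ with probability $w$, and $v_i=0$ otherwise. The statistic is $\omega_w(y)=P_w(v_i>0\mid Y_i=y)$.

The empirical Bayes rule rejects when $\omega_{\hat w}(Y_i)>1/2$, where $\hat w$ maximizes the marginal likelihood on $[1/n,1]$. The full Bayes rule rejects when the posterior mean of $\omega_w(Y_i)$ exceeds $1/2$. Its hyperprior has density $\asymp w^{\alpha-1}$ on $[1/n,1]$ for some fixed $\alpha>0$. For the horseshoe, this includes the half-Cauchy prior on $\tau$ truncated to $[1/n,1]$.

Let $c_a$ be the unique positive zero of
$$\Psi_a(c)=\int_0^1\frac{\cosh(cx)-1}{x^{1+2a}}\,dx-\frac1{2a}
=\sum_{k=0}^\infty\frac{c^{2k}}{(2k)!\,(2k-2a)} .$$

**Theorem 2.** *The following hold for each of the four rules above.*

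1. *If $\limsup\delta\zeta<c_a$, the rule is sharply minimax at radius $\delta$.*
2. *If $\liminf\delta\zeta>c_a$, there is a constant background $\beta\in[-\delta,\delta]^n$ under which, whatever the values of the $q$ signals, the false discovery rate tends to one and $\mathcal R_1\to\infty$.*

**Remark 1.** For horseshoe-type priors, $c_{1/2}=1.377\ldots$ solves $c\int_0^c x^{-1}\sinh x\,dx=\cosh c$. The constant $c_a$ decreases from $\infty$ to $0$ as $a$ increases from $0$ to $1$, so heavier tails give more tolerance. The agreement between the two models accords with the equivalence of McCullagh and Polson (2018). The failure occurs while $\delta\to0$, when the boundary $t_\beta$ has moved by only $o(1)$.

**Remark 2.** Knowing $q$ helps little. Take $a=1/2$ and $\tau\asymp q/n$, as in Paul et al. (2025), and let all null means equal $\delta=O(\zeta^{-1}\log\zeta)$. By Lemma 2(b) below, the rejection region lies between two half-lines whose endpoints satisfy $\phi(y)\asymp\tau\zeta^{-2}$. Hence $EV\asymp q\zeta^{-3}e^{\delta\zeta}$, which ceases to be $o(q)$ at $\delta=3\zeta^{-1}\log\zeta$.

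### 3.2 Results Based on a Learned Prior

If $m$ is the marginal density under a prior, Tweedie's formula gives
$$\frac{E(\theta\mid X=y)}y=1+\frac{m'(y)}{y\,m(y)} .$$
Half-thresholding therefore rejects where $\log m$ falls at less than half the rate of $\log\phi$. This description does not refer to a point null, which suggests learning $m$ without a parametric form.

For $y,u\ge0$, let $k(y,u)=\phi(y-u)+\phi(y+u)$. Let $\hat G$ be any measurable maximizer of
$$\sum_{i=1}^n\log\int k(Y_i,u)\,dG(u)$$
over probability measures on $[0,\infty)$. Giving $u$ a random sign turns $\hat G$ into the NPMLE among symmetric priors. Write $\hat E$ and $\hat P$ for posterior expectation and probability under $\hat G$. The shrinkage weight is
$$\hat\omega(y)=y^{-1}\hat E\{u\tanh(uy)\mid y\}.$$
For a floor $\Lambda=\Lambda_n\ge0$, define
$$\hat\psi_i=\mathbf 1\{\hat\omega(Y_i)>1/2,\ Y_i>\Lambda\}. \tag{2}$$
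The choice $\Lambda=0$ is the unmodified half-thresholding rule.

**Theorem 3.** *Suppose that either*

* *$\Lambda=0$ and $\limsup\delta<1/\sqrt2$, or*
* *$3\delta\le\Lambda=o(\zeta)$.*

*Then the rule (2) is sharply minimax at radius $\delta$. Moreover, let $\theta$ agree with some $\beta\in[-\delta,\delta]^n$ outside a set $S$ of size $q$, and take arbitrary values on $S$. Uniformly over such configurations,*
$$EV=o(q),\qquad ET\le\sum_{i\in S}\Phi(t_\beta-|\theta_i|)+o(q).$$

**Remark 3.** The floor only needs to be a crude bound. If $q\le n^c$ for some $c<1$, the single choice $\Lambda=(\log n)^{1/4}$ covers every bounded $\delta$. The rule finds the boundary $t_\beta$ of the actual background, so overstating $\delta$ costs nothing asymptotically.

The next result shows that the constant $1/\sqrt2$ is exact, and that some input such as $\Lambda$ is needed to cover all radii.

**Proposition 1.**

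1. *If $\Lambda=0$ and $\liminf\delta>1/\sqrt2$, the maximal false discovery rate of (2) over $\Theta_{b,\delta}$ tends to one.*
2. *No single sequence of rules is sharply minimax at every fixed radius for every sequence $q$ with $q\to\infty$ and $q/n\to0$.*

## 4 Concluding Remarks

Within the class (1) with $a<1$, removing the atom at zero gives no extra tolerance to small null effects. The advantage of the one-group approach lies in its decision rule. That rule remains meaningful for a prior of any shape, and with the NPMLE it adapts to both the sparsity and the background.

We have not treated the critical window $\delta\zeta\to c_a$, tail indices $a\ge1$, or unknown noise variance. It would also be interesting to find the radius obtained when the NPMLE is restricted to normal scale mixtures, that is, when only the local prior is learned.

## 5 Proofs

### 5.1 Preliminaries and Proof of Theorem 1

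For a fixed configuration, put
$$f_0(y)=\sum_{i\notin S}k(y,|\theta_i|),\qquad N(y)=\int_y^\infty f_0,\qquad D(y)=\#\{i\notin S:Y_i>y\}-N(y).$$
Since $k(y,u)=2\phi(y)e^{-u^2/2}\cosh(uy)$, we have $\partial_y\log k=-y+u\tanh(uy)$. With Mills' inequality this gives
$$(y-\delta)N(y)\le f_0(y)\le(y+1)N(y). \tag{3}$$
For the smooth functions $F$ used below, Fubini's theorem gives
$$\sum_{i\notin S}F(Y_i)-\int_0^\infty Ff_0=\int_0^\infty DF'. \tag{4}$$
If $W$ is a sum of independent indicators with mean $\mu$, then
$$E(W-\mu)^4\le3\mu^2+\mu,\qquad \|W\|_4\lesssim1+\mu. \tag{5}$$

**Lemma 1.** *Suppose that, uniformly over a subclass of $\Theta_{b,\delta}$ and for each fixed $\eta>0$,*
$$EV=o(q),\qquad E\#\{i\in S:Y_i>t_\beta+\eta,\ \psi_i=0\}=o(q).$$
*Then both risks are at most $1-\Phi(b)+o(1)$ on that subclass.*

*Proof.* We have $ET\le q\Phi(\eta-b)+o(q)$ for every $\eta>0$. Taking $\eta=1$, the Chebyshev and Markov inequalities show that at least $q\Phi(b-1)/2$ signals are rejected with probability tending to one. Hence the false discovery rate is $O(EV/q)+o(1)=o(1)$. ∎

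**Proof of Theorem 1.** Write $t=t_\beta$. By (3) and Lemma 1, the rule $\mathbf 1\{Y_i>t+\zeta^{-1/2}\}$ gives the upper bound.

For the lower bound we use the block prior of Abraham et al. (2024), with weights adapted to the background. After changing signs, assume that $\beta_i\ge0$. Put $p_i=\phi(t-\beta_i)\le1$. Mills' inequality gives $\sum_ip_i\ge q(t-\delta)/2\ge q\zeta/3$. The indices can therefore be divided into $q$ blocks with total weights $W_j\ge\zeta/4$.

Independently in each block, choose index $i$ with probability $p_i/W_j$ and set its mean to $t+b$. Within a block, the posterior probability of index $i$ is proportional to
$$l_i=\frac{p_i}{W_j}\,\frac{\phi(X_i-t-b)}{\phi(X_i-\beta_i)} .$$
This increases with $X_i$, so $l_i\le\phi(b)/W_j\le2/\zeta$ when $X_i\le t$.

Given the chosen index, the sum of $l_i\mathbf 1\{X_i\le t\}$ over the rest of its block has mean $\Phi(-b)+o(1)$ and variance at most $2/\zeta$. Thus the event $\Gamma_j$ that the $l_i$ in block $j$ sum to at least $\Phi(-b)/2$ has probability $1-o(1)$, uniformly in $j$.

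Call $i$ *hidden* if $X_i\le t$ and $\Gamma_j$ holds for its block. This is determined by the data, and a hidden index has posterior probability at most $C/\zeta$ of being a signal. By independence of the blocks, there are $q\{\Phi(-b)+o_P(1)\}$ hidden signals.

For any rule, conditioning on $X$ gives
$$E\Big[\#\{\text{rejected hidden signals}\}\,\mathbf 1\Big\{\sum_i\psi_i\le q\sqrt\zeta\Big\}\Big]\le Cq/\sqrt\zeta .$$
So $T/q\ge\Phi(-b)-o_P(1)$ on the event $\sum_i\psi_i\le q\sqrt\zeta$. On its complement, both $V/q$ and the false discovery proportion are at least $1-o(1)$. Both Bayes risks are therefore at least $\Phi(-b)-o(1)$. ∎

### 5.2 Proof of Theorem 2

In both models, the law $Q_w$ of $v_i$ has density $wv^{-a-1}L_w(v)$ on $(0,\infty)$. Here $L_w(v)$ equals $KL(v/\tau^2)$ or $KL(v)$, respectively. The marginal density of $X_i$ is $\phi r_w$, where
$$r_w(y)=\int(1+v)^{-1/2}\exp\Big\{\frac{vy^2}{2(1+v)}\Big\}\,dQ_w(v).$$
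Put $g(y)=e^{y^2/2}(1+y)^{-2a-1}$ and $z_w=\sqrt{2\log(e/w)}$.

**Lemma 2.** *Uniformly in $w\in(0,1]$ and $y\ge0$:*

*(a) $\max\{1-Cw,\ c(1+wg)\}\le r_w\le1+Cwg$, and $0\le(\log r_w)'\le y\min(1,Cwg)$.*

*(b) $\omega_w(y)\le Cwg(y)$, and $\omega_w(y)\to1$ as $wg(y)\to\infty$.*

*Further, as $w\to0$, uniformly for $|u|z_w$ in a bounded set:*

*(c) $E\log\{1+Cwg(|u+Z|)\}\lesssim w$, and for a constant $A_a>0$,*
$$E\log r_w(|u+Z|)=wz_w^{-2a}L_w(z_w^2)\{A_a\Psi_a(uz_w)+o(1)\}.$$

At $u=0$, part (c) is analogous to the null score calculations of Johnstone and Silverman (2004) and van der Pas, Szabó and van der Vaart (2017).

*Proof.* (a) We have $\max(c,1-Cw)\le r_w(0)\le1$ and
$$\frac{r_w'(y)}y=we^{y^2/2}\int_0^\infty v^{-a}(1+v)^{-3/2}e^{-y^2/(2+2v)}L_w(v)\,dv\asymp wg(y).$$
The upper bound follows by splitting at $v=1$. The lower bound follows by restricting to $v\ge C(1+y^2)$. Now use $r_w'\le yr_w$ and $\int_0^yxg(x)\,dx\lesssim g(y)$.

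(b) The two statistics equal $r_w'/(yr_w)$ and $1-(1-w)/r_w$, so (a) gives the upper bound. For fixed $B$, the values $v\le B$ contribute at most $1+C_Bwy^2e^{By^2/(2+2B)}$ to $r_w$. This is $o(r_w)$ as $wg\to\infty$. The posterior of $v$ therefore escapes to infinity, and both statistics tend to one.

(c) Write $z=z_w$. The density of $|u+Z|$ is $\lesssim\phi(y)$ on $[0,z+1]$. Beyond $z+1$ both logarithms are $O(y^2)$ and contribute $O(wze^{-z})$. The first assertion follows because $g\phi$ is integrable.

For the second assertion, the interval $[z,z+1]$ contributes $O(wz^{-2a-1})$. Replacing $\log r_w$ by $r_w-1$ on $[0,z]$ costs $O(w^2\int_0^zg^2\phi)=O(wz^{-4a-3})$. Define
$$F(s)=E\big[\cosh(uz\sqrt s\,Z)\,\mathbf 1\{\sqrt s\,|Z|\le1\}\big].$$
After the substitution $v=z^2s$, the remaining term is
$$e^{-u^2/2}\,wz^{-2a}\int_0^\infty\{F(z^{-2}+s)-F(z^{-2})\}\,s^{-a-1}L_w(z^2s)\,ds .$$
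Uniformly for bounded $uz$, the function $F$ is bounded, and it is Lipschitz on $[0,2]$. The difference in braces is thus $O(\min(s,1))$. The ratio $L_w(z^2s)/L_w(z^2)$ is bounded and tends to one.

By dominated convergence, the integral divided by $L_w(z^2)$ differs by $o(1)$ from
$$\int_0^\infty\frac{F(s)-1}{s^{a+1}}\,ds
=A_a\int_0^\infty\frac{\cosh(uzx)\mathbf 1\{x\le1\}-1}{x^{2a+1}}\,dx=A_a\Psi_a(uz).$$
The first equality is Fubini's theorem, with $A_a=2E|Z|^{2a}$. ∎

Write the log likelihood ratio as $\ell(w)=\sum_i\log r_w(Y_i)=\ell_0(w)+\ell_1(w)$, where the two terms sum over nulls and signals. For $\delta\le1$ we have $N(y)\lesssim ne^{\delta y-y^2/2}/(1+y)$. Suppose also that $nw\ge1$ and that $\delta z_w$ is bounded. Then (4), (5), Lemma 2(a) and Minkowski's inequality give
$$\Big\|\sup_{w\le w'\le\min(2w,1)}|\ell_0(w')-E\ell_0(w')|\Big\|_4
\lesssim\int_0^\infty(N^{1/2}+N^{1/4})\,y\min(1,we^{y^2/2})\,dy\lesssim\sqrt{nw}. \tag{6}$$

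**Part 1: false rejections.** Let $\bar w=eq/n$, so that $z_{\bar w}=\zeta$. We claim that
$$E\ell_0(w)\le-cnwz_w^{-2a},\qquad \bar w\le w\le1. \tag{7}$$
For $w$ below a small constant, this follows from Lemma 2(c), because $\delta z_w\le\delta\zeta$ stays below $c_a$. For larger $w$, Lemma 2(a) shows that $r_w\ge2$ outside a fixed interval. Pinsker's inequality then gives $E\log r_w(|Z|)\le-c$. Shifting the mean by at most $\delta\to0$ changes this by $o(1)$, since $|\log r_w(y)|\lesssim1+y^2$. This proves (7).

For $j\ge0$ put $B_j=2^j\zeta^{3a+1}$ and $w_j=B_j\bar w$. For those $j$ with $w_j\le1$, put
$$x_j=nw_jz_{w_j}^{-4a}\ge2^jq\zeta^{1-a}.$$
By (6) and (7), outside an event $\mathcal B_j$ of probability $O(x_j^{-2})$,
$$\ell_0(w)\le-cnw_jz_{w_j}^{-2a}\le-cq\sqrt{B_j}\qquad\text{for all }w\in[w_j,\min(2w_j,1)].$$
For $w'\in[\bar w,2\bar w]$, Lemma 2(a) gives $\ell_0(w')\ge-Cq$ and $\ell_1(w)-\ell_1(w')\le q\log(CB_j)$. So $\ell(w)-\ell(w')\le-cq\sqrt{B_j}$ outside $\mathcal B_j$.

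Let $J$ be the largest $j$ for which $\mathcal B_j$ occurs, with $J=-1$ if there is none. Then $\hat w\le w_{J+1}$, and the posterior mass above $w_{J+1}$ is at most $C\sum_jB_j^\alpha e^{-cq\sqrt{B_j}}=o(1)$. By Lemma 2(b), all four rules satisfy $V\le V_{J+1}$, where
$$V_j=\#\{i\notin S:w_jg(Y_i)\ge c\}.$$
For small $w_j$, the threshold $y$ defining $V_j$ satisfies $y/z_{w_j}\approx1$ and $\phi(y)\asymp w_jz_{w_j}^{-2a-1}$. Hence $EV_j\lesssim nw_jz_{w_j}^{-2a-2}$, and this bound is trivial when $w_j$ is bounded away from zero. In particular $EV_0\lesssim q\zeta^{a-1}$ and $\|V_{j+1}\|_4\lesssim x_j$. Hölder's inequality yields
$$EV\le EV_0+\sum_j\|V_{j+1}\|_4P(\mathcal B_j)^{3/4}\lesssim q\zeta^{a-1}+\sum_jx_j^{-1/2}=o(q).$$

**Part 1: missed signals.** Let $w\le\underline w:=\bar we^{-\sqrt\zeta}$ and $w'\in[\bar w,2\bar w]$. By Lemma 2(a) and (c),
$$\ell_0(w)-\ell_0(w')\le\sum_{i\notin S}\log\{1+C\bar wg(Y_i)\}+Cq=O_P(q).$$
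Also $r_w/r_{w'}\le C$ everywhere, and $r_w/r_{w'}\le Ce^{-\sqrt\zeta}$ beyond $\zeta+1$. On $\Theta_{b,\delta}$, at least $cq$ signal observations exceed $\zeta+1$ with probability tending to one.

Thus, with probability tending to one, $\ell(w)-\ell(w')\le-cq\sqrt\zeta$ for all such $w,w'$. In that case $\hat w>\underline w$, and the posterior mass below $\underline w$ is $o(1)$. Since $\underline wg(y)\to\infty$ uniformly for $y>t_\beta+\eta$, every such observation is rejected. Lemma 1 and Theorem 1 complete Part 1.

**Part 2.** Choose a constant $c'$ with $c_a<c'<\liminf\delta\zeta$, and let every null mean equal $c'/\zeta$. Choose $\varepsilon>0$ with $(1-\varepsilon)c'>c_a$, and define $w_*$ by $z_{w_*}=(1-\varepsilon)\zeta$. Then $nw_*\ge qe^{c\zeta^2}$.

Apply Lemma 2(c), and (6) with $c'/\zeta$ in place of $\delta$. With probability tending to one,
$$\ell_0(w')\ge cnw_*\zeta^{-2a}\qquad\text{for all }w'\in[w_*,2w_*].$$
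Uniformly in $w\le w_*\zeta^{-3}$, Lemma 2 gives $\ell_0(w)\le O_P(nw_*\zeta^{-3})$ and $\ell_1(w)-\ell_1(w')\le Cq$.

Hence, with probability tending to one, $\hat w$ and all but $o(1)$ of the posterior mass lie above $w_*\zeta^{-3}$. By Lemma 2(b), every $Y_i>(1-\varepsilon/2)\zeta$ is then rejected. Since $N((1-\varepsilon/2)\zeta)/q\to\infty$, we get $V/q\to\infty$ in probability. Both conclusions follow. ∎

### 5.3 Proof of Theorem 3

Let $\hat f(y)=n\int k(y,u)\,d\hat G(u)$. The NPMLE exists and satisfies the optimality conditions (Lindsay, 1983)
$$\sum_{i=1}^n\frac{k(Y_i,u)}{\hat f(Y_i)}\le1\quad\text{for all }u\ge0,\qquad\text{with equality on the support of }\hat G. \tag{8}$$
The left side is analytic in $u$ and vanishes at infinity, so the support is finite.

Define $t$ by $N(t)=q$. Then $t\le t_\beta$ and $t/\zeta\to1$. We will use $n=qe^{\zeta^2/2}$ and $q+\log^2n\lesssim q\zeta^4$.

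Steps 1 and 2 control the missed signals. Steps 3 and 4 show that false rejections can only be caused by atoms of $\hat G$ above $0.4\zeta$. Steps 5 and 6 control those atoms by a local argument that loses no logarithmic factor.

**Step 1: a global bound.** We show that, on an event $\mathcal E$ of probability $1-O(n^{-2})$,
$$\int_0^\infty\frac{(\hat f-f_0)^2}{\hat f+f_0}\lesssim q\zeta^4,\qquad \sup_y|D(y)|\lesssim\sqrt{n\log n}. \tag{9}$$
The second bound follows from monotonicity and Hoeffding's inequality at the points where $N$ is an integer. The first uses an entropy argument of the kind in Ghosal and van der Vaart (2001) and Zhang (2009).

For $f=n\int k\,dG$, put $\chi_f=(f_0-f)/(f_0+f)$ and $\Delta_f=\int(f-f_0)^2/(f+f_0)$. Summing (8) over $u=|\theta_j|$, $j\notin S$, gives $\sum_if_0(Y_i)/\hat f(Y_i)\le n-q$. Since $(x-1)/(x+1)\le(x-1)/2$ for $x\ge0$,
$$\sum_{i\notin S}\chi_{\hat f}(Y_i)\le0 .$$
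For fixed $f$, the sum $\sum_{i\notin S}\chi_f(Y_i)$ has mean $(\Delta_f-q)/2$, variance at most $\Delta_f$, and terms bounded by one. If $\Delta_f\ge2q$, Bernstein's inequality bounds the probability that this sum is at most one by $e^{-c\Delta_f}$.

With probability $1-O(n^{-2})$, all null observations lie in $[0,3\sqrt{\log n}]$, where $f_0\ge n^{-4}$. Changing $f/n$ by at most $n^{-7}$ on this interval changes the sum by at most one. The $j$th derivative of $f/n$ is bounded by $\sqrt{j!}$. Discretizing the coefficients of a Taylor polynomial of degree $O(\log n)$ thus gives an $n^{-7}$-net of size $e^{O(\log^2n)}$.

Choose such a net within the class $\{f:\Delta_f\ge2q+C\log^2n\}$, with $C$ large. A union bound excludes $\hat f$ from this class and proves (9).

From now on we work on $\mathcal E$, whose complement contributes $o(1)$ to any expected count. By (9) and the Cauchy–Schwarz inequality,
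$$n\int\bar\Phi(t-u)\,d\hat G(u)\le\int_t^\infty\hat f\lesssim q\zeta^4. \tag{10}$$

**Step 2: missed signals.** For $u\le v\le y$ we have $k(y,u)\le2e^{-(v-u)^2/2}k(y,v)$. Applying (8) at $v$ gives
$$\sum_{i:Y_i>v}\frac{k(Y_i,u)}{\hat f(Y_i)}\le2e^{-(v-u)^2/2}. \tag{11}$$
Fix $\eta>0$ and take $v=\max(t+\eta,u+\zeta/4)$. Then $v-u\ge\zeta/4$ and $t-u\le v-u-\eta$. By Mills' inequality, the right side of (11) is at most $e^{-\eta\zeta/5}\bar\Phi(t-u)$. Integrating against $n\hat G$ and using (10),
$$\sum_{i:Y_i>t+\eta}\hat P(u<Y_i-\zeta/4\mid Y_i)\lesssim q\zeta^4e^{-\eta\zeta/5}=o(q).$$
If a term of this sum is at most $1/10$, then $\hat\omega(Y_i)\ge0.9\,(3/4-o(1))>1/2$. Also $t>\Lambda$. Therefore
$$E\#\{i:Y_i>t+\eta,\ \hat\psi_i=0\}=o(q). \tag{12}$$

**Step 3: the small atoms reproduce the background.** Let $d=\log\{\zeta/(1+\delta)\}\to\infty$ and $R=\zeta d^{-1/4}$. Then $R=o(\zeta)$ and $R/(1+\delta)\to\infty$. For a set $A$, write
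$$f_A=n\int_Ak(\cdot,u)\,d\hat G(u),\qquad \rho_A=f_A/f_0,\qquad \pi_A=f_A/\hat f .$$
Put $H=(f_{[0,R]}-f_0)/(2n\phi)$. We claim that
$$|H|+|H''|+|\rho_{[0,R]}-1|\preceq e^{-\zeta^2/4}\qquad\text{on }[0,2\zeta]. \tag{13}$$

By (9), $n^{-1}\int|\hat f-f_0|\le\varepsilon_n:=C\zeta^2e^{-\zeta^2/4}$. Let $G_0$ place mass $1/n$ at each $|\theta_i|$, $i\notin S$. Taking cosine transforms gives
$$\Big|\int\cos(su)\,d(\hat G-G_0)(u)\Big|\le\varepsilon_ne^{s^2/2}.$$
Let $l=\lceil\zeta^2d^{-1/2}\rceil=o(\zeta^2)$, and consider the nonnegative function
$$p(u)=\Big(1-\frac{\sin(u/R)}{u/R}\Big)^l .$$
It is the cosine transform of a signed measure of total variation at most $2^l$, supported on $|s|\le l/R=o(\zeta)$. It is at least $7^{-l}$ for $u\ge R$, and at most $(\delta/R)^{2l}\le e^{-\zeta^2}$ for $u\le\delta$. Hence
$$\hat G((R,\infty))\le7^l\big(e^{-\zeta^2}+2^l\varepsilon_ne^{o(\zeta^2)}\big)\preceq e^{-\zeta^2/4}.$$

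The even function $\phi H$ therefore has $L^1$ norm $\preceq e^{-\zeta^2/4}$. Its Fourier transform is bounded both by this norm and by $2e^{-s^2/2}$. Fourier inversion, split at $|s|=\zeta$, gives $\|\phi H\|_\infty\preceq e^{-\zeta^2/4}$. So $|H|\preceq e^{-\zeta^2/4}$ on $[-\sigma,\sigma]$, where $\sigma=\zeta/\log d$.

We extend this bound by analytic continuation. The function
$$H(z)=\int_{[0,R]}\cosh(uz)e^{-u^2/2}\,d(\hat G-G_0)(u)$$
is entire, and $|H(z)|\le2e^{R|z|}$. Apply Hadamard's three-circles theorem to $x\mapsto H(\sigma(x+x^{-1})/2)$, with radii $1$, $10\log d$ and $d^{1/4}$. On the outer circle this function is at most $2e^{\zeta^2/\log d}$ in modulus. The weight of that circle is $\log(10\log d)/\log(d^{1/4})\to0$.

Thus $|H|\preceq e^{-\zeta^2/4}$ on the image of the middle circle, an ellipse enclosing $\{|z|\le4\zeta\}$. The maximum principle and Cauchy's estimate now bound $H$ and $H''$ on $[0,2\zeta]$. Finally,
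$$r_0:=f_0/(2n\phi)\ge e^{-\delta^2/2}/2=e^{-o(\zeta^2)},$$
and $\rho_{[0,R]}-1=H/r_0$. This proves (13).

**Step 4: reduction to the large atoms.** Put $M=(R,0.4\zeta]$ and $U=(0.4\zeta,\infty)$. For $u>R$,
$$\partial_y\log\frac{k(y,u)}{f_0(y)}\in[0,u],\qquad\text{and this derivative is at least }u-\delta-1\text{ for }y\ge1. \tag{14}$$
In particular, $\rho_A$ is nondecreasing for $A\subset(R,\infty)$.

Let $\gamma\in\{0.8,0.9\}$. On $[\gamma\zeta,\gamma\zeta+1]$ we have
$$f_0\ge qe^{(1-\gamma^2-o(1))\zeta^2/2},\qquad \hat f/f_0-1\ge\rho_{M\cup U}(\gamma\zeta)-e^{-\zeta^2/5}.$$
Restricting the integral in (9) to this interval gives
$$\rho_{M\cup U}(\gamma\zeta)\preceq e^{-(1-\gamma^2)\zeta^2/4}. \tag{15}$$
Using (14), (15) with $\gamma=0.8$, and (10), we obtain
$$\rho_M(1.01\zeta)\preceq e^{-0.006\zeta^2},\qquad \rho_U(\zeta/4)\preceq e^{-0.31\zeta^2},\qquad n\hat G(U)\preceq qe^{0.18\zeta^2}. \tag{16}$$
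For $u>3\zeta$ and $y\le1.01\zeta$, we have $u^2nk(y,u)/f_0(y)\le e^{-\zeta^2}$. For such $y$, these atoms contribute $o(1)$ to $\rho_U(y)$ and to the first two posterior moments of $u$.

We now show that
$$\Lambda<y\le1.01\zeta\ \text{ and }\ \rho_U(y)\le1/100\quad\Longrightarrow\quad\hat\omega(y)<1/2. \tag{17}$$
If $y\ge0.9\zeta$, then $y\hat\omega(y)\le0.4\zeta+3\zeta(0.01+o(1))<y/2$.

If $y\le0.9\zeta$, the atoms above $R$ contribute at most $\hat E(u^2\mathbf 1\{u>R\}\mid y)=o(1)$ to $\hat\omega(y)$, by (15). Since $H$ is even, $|H'(y)|\le y\sup_{[0,y]}|H''|$. So (13) and (15) give
$$\hat\omega(y)=(1+o(1))\frac{r_0'(y)}{yr_0(y)}+o(1),\qquad 0<y\le0.9\zeta. \tag{18}$$
Now $r_0'/r_0\le\delta\tanh(\delta y)$, so the fraction in (18) is at most $\min(\delta^2,\delta/y)$. Either hypothesis of the theorem gives (17).

**Step 5: local fluctuations.** Fix $\varepsilon\in(0,1)$. Let $m_j=2^j\varepsilon q$, and define $s_j$ by $N(s_j)=m_j$. Then $s_0/\zeta\to1$. For an index $j\ge0$ with $s_j\ge0.9\zeta$, write $s=s_j$ and $m=m_j$. Put $\xi=|D|/\sqrt N$.

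For a small absolute constant $\nu>0$, to be chosen in Step 6, let $\mathcal A_j$ be the event that the following three conditions hold:

* (A) $\sup_{y\ge s}|D(y)|\le\nu m$;
* (B) $\#\{i\in S:|Y_i-s|\le\zeta^{-1/4}\}\le\nu m$;
* (C) $\int_{s-x}^s\xi\le\nu x\sqrt m$ for all $x\in[1/\zeta,\ s-\zeta/4]$.

We claim that, unconditionally,
$$P(\mathcal A_j^c)\le C_\nu m_j^{-2}. \tag{19}$$
For (A), apply (5) at $O(1/\nu)$ points between which $N$ changes by at most $\nu m/2$, and use monotonicity. For (B), the count has mean $O(q\zeta^{-1/4})=o(m)$, and (5) applies again.

For (C), let $\zeta/4\le y\le y'\le s$. Expanding $D(y)$ and $D(y')$ as sums of independent centered indicators gives
$$\operatorname{Cov}(D(y)^2,D(y')^2)\le N(y')+2N(y')^2 .$$
Since $N(y')\ge1$, it follows from (3) that
$$\operatorname{Cov}(\xi(y)^2,\xi(y')^2)\le3N(y')/N(y)\le3e^{-\zeta(y'-y)/5}.$$
The average of $\xi^2$ over $[s-x,s]$ thus has mean at most one and variance at most $30/(\zeta x)$. Over the dyadic lengths $x=2^{-i}(s-\zeta/4)\ge1/\zeta$, these variances sum to at most $60$. By Chebyshev's inequality, all these averages are at most $\nu^2m/2$, except with probability $C_\nu m^{-2}$. Rounding $x$ up to a dyadic length and applying the Cauchy–Schwarz inequality gives (C).

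Condition (C) will be used in the following form. Let $h>0$ be log-concave on $[\zeta/4,s]$, with $|(\log h)'|\lesssim\zeta$. Then, with integrals over this interval,
$$\int\xi h\lesssim\frac{\nu\sqrt m}{h(s)}\int h^2. \tag{20}$$

To prove this, let $h$ attain its maximum $h_*$ at $y_*$, and let $\bar h$ be its least nondecreasing majorant. Applying (C) to the level sets of $\bar h$ gives
$$\int\xi h\le\nu\sqrt m\Big(\int\bar h+h_*/\zeta\Big).$$
The derivative bound gives $h_*/\zeta\lesssim\int h$. Unimodality gives $\int\bar h\le\int h+h_*(s-y_*)$ and $(s-y_*)h(s)\le\int h$. The expression in parentheses is therefore $\lesssim h_*\int h/h(s)$. Finally, integrating $h((y+y_*)/2)^2\ge h_*h(y)$ gives $h_*\int h\le2\int h^2$. This proves (20).

**Step 6: the large atoms cannot take over too early.** We show that, on $\mathcal E\cap\mathcal A_j$, it is impossible that
$$\rho_U(s_j)>1/100\ge\rho_U(s_{j+1}). \tag{21}$$
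The implied constants in this step do not depend on $\nu$, $\varepsilon$ or $j$.

Assume (21). By (3), $s-s_{j+1}\le(\log2)/(0.8\zeta)$. By (14), $\rho_U(s)\le2^{3.75}/100+o(1)<1/2$. Hence
$$f_0/2\le\hat f\le2f_0\qquad\text{on }[0,s].$$
One of the intervals
$$U_1=(0.4\zeta,\ s-\sqrt\zeta\,],\qquad U_2=(s-\sqrt\zeta,\ 3\zeta]$$
contributes at least $1/300$ to $\rho_U(s)$. Split that interval at a median of the posterior at $s$ restricted to it. Call the upper part $A$ and the lower part $A'$, including the median in both. Then $\rho_A(s)$ and $\rho_{A'}(s)$ are both at least $1/600$.

Integrating the equality in (8) over $A$ gives $\sum_i\pi_A(Y_i)=n\hat G(A)=\int\pi_A\hat f$. With (4), this becomes
$$\int_0^\infty\pi_A(\hat f-f_0)=\sum_{i\in S}\pi_A(Y_i)+\int_0^\infty D\pi_A'. \tag{22}$$
Put $I=\int_0^\infty\pi_Af_U=\int_0^\infty f_A\pi_U$. By (13) and (16), the left side of (22) is at least
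$$I-e^{-(1/4-o(1))\zeta^2}n\hat G(U)-N(2\zeta)=I-o(q).$$

*Lower bounds for $I$.* Since $u\tanh(uy)$ increases with $u$, the kernel $k$ has monotone likelihood ratios. The posterior probability of any upper half-line is therefore nondecreasing in $y$. Using this for $\pi_U$, and the monotonicity of $\rho_A$,
$$I\gtrsim\int_s^\infty f_A\gtrsim m. \tag{23}$$
For an atom $u\in(0.4\zeta,3\zeta]$, put $p_u=\pi_{\{u\}}(s)$ and
$$e_u(y)=\frac{\phi(y-u)f_0(s)}{\phi(s-u)f_0(y)} .$$
On $[\zeta/4,s]$ we have $\pi_{\{u\}}\asymp p_ue_u$, and $e_u(y)$ is nonincreasing in $u$. Thus $f_U\ge f_{A'}\gtrsim e_uf_0$ there for every $u\in A$. This gives
$$I\gtrsim\sum_{u\in A}p_u\int_{\zeta/4}^se_u^2f_0. \tag{24}$$

*The fluctuation term.* The function $\pi_A$ is the difference of two nondecreasing functions, each between $0$ and $\pi_U$. By (A) and (23), the integral of $|D\pi_A'|$ over $[s,\infty)$ is at most $2\nu m\lesssim\nu I$. By (9) and (16), its integral over $[0,\zeta/4]$ is $\preceq qe^{(0.25-0.31)\zeta^2}$, which is $o(q)$.

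On $[\zeta/4,s]$ we have $f_0\asymp\zeta N$ and $|\pi_{\{u\}}'|\lesssim\zeta p_ue_u$. The function $h_u=e_u\sqrt{f_0}$ is log-concave, because $f_0/\phi$ is log-convex. Its logarithmic derivative is $O(\zeta)$, and $h_u(s)\asymp\sqrt{\zeta m}$. By (20) and (24),
$$\int_{\zeta/4}^s|D\pi_A'|\lesssim\sqrt\zeta\sum_{u\in A}p_u\int_{\zeta/4}^s\xi h_u\lesssim\nu\sum_{u\in A}p_u\int_{\zeta/4}^sh_u^2\lesssim\nu I .$$
Since $I\gtrsim m\ge\varepsilon q$, the $o(q)$ terms are $o(I)$. For small $\nu$, (22) now yields
$$I\le2\sum_{i\in S}\pi_A(Y_i). \tag{25}$$

*Case 1: $A\subset U_2$.* For $u>s-\sqrt\zeta$, Mills' inequality gives $\int_s^\infty k(y,u)\,dy\gtrsim k(s,u)/\sqrt\zeta$. By (23),
$$I\gtrsim f_A(s)/\sqrt\zeta\gtrsim m\sqrt\zeta .$$
The right side of (25) is at most $2q\le2m/\varepsilon$, which is a contradiction for large $n$.

*Case 2: $A\subset U_1$.* Split the sum in (25) into three parts. By (B), the observations within $\zeta^{-1/4}$ of $s$ contribute at most $\nu m$. By (14), those below this window contribute at most $2q\rho_U(s-\zeta^{-1/4})=o(q)$. By (11), those above it contribute at most
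$$2n\int_Ae^{-(s+\zeta^{-1/4}-u)^2/2}\,d\hat G(u)\lesssim e^{-\zeta^{1/4}}f_A(s)\lesssim\zeta e^{-\zeta^{1/4}}m=o(m).$$
Thus $I\le2\nu m+o(m)$. For small enough $\nu$ this contradicts (23).

**Step 7: conclusion.** Let $J$ be the largest $j\ge0$ with $\rho_U(s_j)>1/100$, and put $J=-1$ if there is none. If $J\ge0$, then $s_J>0.9\zeta$ by (15), and $\mathcal A_J$ fails by Step 6. By (17), no observation at or below $s_{J+1}$ is rejected.

The number of null observations above $s_{j+1}$ has $L^4$ norm $O(m_j)$, by (5). Hölder's inequality and (19) give
$$EV\le nP(\mathcal E^c)+m_0+C\sum_{j\ge0}m_j\cdot m_j^{-3/2}=\varepsilon q+o(1).$$
Since $\varepsilon$ was arbitrary, $EV=o(q)$. The bound on $ET$ follows from (12), because $t\le t_\beta$, $\Phi$ is Lipschitz and $\eta$ is arbitrary. Lemma 1 and Theorem 1 give sharp minimaxity. ∎

### 5.4 Proof of Proposition 1

For Part 1, let all null means equal a constant $u$ with $1/\sqrt2<u<\liminf\delta$. The derivation of (18) used only that the radius is $o(\zeta)$. So, on $\mathcal E$, we have $\hat\omega(y)\to u\tanh(uy)/y$ uniformly on $(0,1]$. Since $u^2>1/2$, all observations in some fixed interval $(0,y_0]$ are rejected. Thus $V\ge cn$ with probability tending to one, and the false discovery rate tends to one.

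For Part 2, suppose that such a rule $\psi$ exists, and take $q=\lfloor\sqrt n\rfloor$ and $b=0$. A diagonal argument gives $\delta_n\to\infty$, with $\delta_n^2=o(\log n)$, such that $E(V+T)\le q$ throughout $\Theta_{0,\delta_n}$ for large $n$. Put $q'=\lceil ne^{-\delta_n^2/8}\rceil$. Then $q=o(q')$, $q'=o(n)$ and $\sqrt{2\log(n/q')}\le\delta_n/2$.

Let $\theta$ have $q$ coordinates equal to $n$, another $q'-q$ equal to $\delta_n$, and the rest zero. It belongs to $\Theta_{0,\delta_n}$ with sparsity $q$, which forces $E\sum_i\psi_i\le2q$. It also belongs to $\Theta_{0,0}$ with sparsity $q'$, which forces $E\sum_i\psi_i\ge(1/2-o(1))q'$. These bounds are incompatible. ∎
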